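\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}
\let\ge\geqslant
\let\le\leqslant

\newtheorem{DEF}{Definition}[section]
\newtheorem{TM}[DEF]{Theorem}
\newtheorem{PROP}[DEF]{Proposition}
\newtheorem{LM}[DEF]{Lemma}
\newtheorem{COR}[DEF]{Corollary}
\newtheorem{REM}[DEF]{Remark}
\newtheorem{QUE}[DEF]{Question}
\numberwithin{equation}{section}

\title[Fairness of the outcome]{On fairness of the outcome in voting with greedy sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

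\begin{abstract}
A weighted voting protocol should give each participant an influence on the final decision that is proportional to its weight. For fast probabilistic consensus, this property has been studied through a proxy, the participant's expected share of a single sample. We treat the decision itself.

Each node samples until it has seen $k$ distinct nodes, where $k$ is large, and the first threshold is uniform on an interval $[a,b]$. Suppose that the initial weight of opinion $1$ lies well inside this interval, whichever way a given coalition of weight $q$ votes. We show that the coalition moves the probability of consensus on $1$ by $q/(b-a)$, up to a relative error controlled by $k$ and two parameters of the weights. For Zipf weights with exponent greater than one on at least $2k$ nodes, this error is $O(k^{-1/2})$, uniformly in $q$ and in the size of the network. Similar estimates hold after Sybil splitting and, over subexponentially many rounds, for Byzantine coalitions below the safety threshold. Some assumption on the weights is necessary. A small change of the update rule removes it and gives relative error $O(k^{-1/4})$ in every network with at least $k$ nodes.
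\end{abstract}

\subjclass[2020]{68M14, 60J10, 91B12}
\keywords{fairness, consensus protocol, greedy sampling, influence, Sybil protection}

\maketitle

\section{Introduction}\label{sec:intro}

In a voting consensus protocol, nodes repeatedly ask a few other nodes for their opinion on a bit and revise their own opinion accordingly. Identities are free in an open network, so votes have to be tied to a scarce weight, such as stake. M\"uller, Penzkofer, Camargo and Saa \cite{MPCS} call the protocol fair when a participant's influence on the eventual outcome depends linearly on its weight. Without this property, a participant may profit from splitting into many identities or from pooling with others.

We study this question for the fast probabilistic consensus (FPC) of Popov and Buchanan \cite{PB}. There are $N$ nodes with positive weights $m_1,\dots,m_N$ that sum to one, and node $i$ starts with an opinion $s_i\in\{0,1\}$. In round $t$, every node independently draws nodes with replacement, with probabilities $m_j$, until $k$ distinct ones have appeared. This is \emph{greedy sampling}, proposed for FPC in \cite{MPKCB}. The node computes the mean opinion $\eta$ of its draws, counted with multiplicity. It adopts opinion $1$ if $\eta>U_t$, and opinion $0$ otherwise. The thresholds are independent and common to all nodes, with
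\[
U_1\sim\mathrm{Unif}[a,b],\qquad U_t\sim\mathrm{Unif}[\beta,1-\beta]\quad(t\ge2),
\]
where $0<a<b<1$ and $0<\beta<1/2$. We leave out the local termination rule and observe the opinions after $T$ rounds, or at consensus. The random first threshold is part of the original protocol \cite{PB}. It was replaced by a constant in \cite{GMS,MPCS,MPKCB}, and Remark \ref{rem:fixed} shows that the outcome is then not fair.

Earlier work measures influence by the \emph{voting power} $V_k(i)$, the expected proportion of one sample that is occupied by node $i$. Under sampling with replacement it equals $m_i$ \cite{MPCS}. Gutierrez, M\"uller and \v Sebek \cite{GMS} showed that splitting can change it under greedy sampling. They proved that the change vanishes when the largest weight tends to zero. For $k=2$ they also proved that it does not vanish under Zipf weights with exponent greater than one, the case suggested by their data.

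The voting power describes one sample and not the outcome. The two are directly related in the voter model, whose dynamics is linear \cite{HP}. Threshold dynamics, however, can amplify single votes enormously. In majority dynamics on a dense random graph, for example, a lead of one vote shifts the probability of winning by a constant \cite{SS}. For FPC with equal weights, \cite{PB} proves agreement and identifies the outcome when the initial proportion of ones lies outside $[a,b]$. We know of no earlier result on the influence of a participant on the outcome of FPC when this outcome is in doubt.

Our main result, Theorem \ref{thm:main}, determines this influence. Let a coalition of weight $q$ change its initial opinion from $0$ to $1$, and suppose that the weight of opinion $1$ remains well inside $[a,b]$. For large $k$, the probability of consensus on $1$ then increases by
\begin{equation}\label{eq:intro}
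\frac{q}{b-a}\,\bigl(1+O(\eps L)\bigr),\qquad\text{provided that }\eps L\le1.
\end{equation}
Here $\eps=k^{-1/2}+\delta_k$, where $\delta_k$ measures the relative time spent waiting for the last distinct node, and $L\le1+\log N/\log k$. For Zipf weights with exponent greater than one and $N\ge2k$, we have $\eps L=O(k^{-1/2})$ regardless of $N$ and $q$. Corollary \ref{cor:zipf} treats all Zipf laws and allows arbitrary splitting.

Under the same assumptions, a coalition whose weight is bounded away from $\beta$ from below may also lie for $T$ rounds. This adds only $O(k^{-1/2}+Te^{-ck})$ to the relative error, and the order $k^{-1/2}$ is attained. In networks where the last node is very hard to find, the influence of a node can exceed its weight by an arbitrarily large factor, see Proposition \ref{prop:counter}. Theorem \ref{thm:smooth} gives a remedy. If each node discards its last draw and adds a little private noise, the relative error is $O(k^{-1/4})$ with no assumption on the weights.

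The point of \eqref{eq:intro} is that the error is relative. Concentration gives an additive error of order $k^{-1/2}$, but at most $\sqrt k$ nodes have weight that large. To reach the other nodes we differentiate the dynamics with respect to one opinion. The derivative evolves under a positive transfer operator. We study this operator on functions of bounded variation, as is customary for expanding maps \cite{LY}, and show that it adds an error of only $O(\eps)$ per round. The input from sampling theory is that the thresholds at which a given node is pivotal have almost the same law as $\eta$, however light or heavy the node is.

Section \ref{sec:prelim} contains the definitions, and Section \ref{sec:greedy} the results on a single greedy sample. The fairness theorems are proved in Section \ref{sec:fair}. Section \ref{sec:limits} discusses their limits, and the estimates of $\delta_k$ are proved in the Appendix.

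\section{Preliminaries}\label{sec:prelim}

\subsection{Main definitions}
We order the weights so that $m_1\ge\dots\ge m_N>0$ and always assume $N\ge k$. A node may sample itself. Put
\[
\Theta_1:=[a,b],\qquad\Theta:=[\beta,1-\beta],\qquad\kappa:=\frac1{1-2\beta}.
\]
The letter $K=[K_-,K_+]$ stands for either of the two intervals, and
\[
e_K(y):=\exp\bigl(-2k\min\{|y-K_-|,|y-K_+|\}^2\bigr).
\]
We fix a margin $\gamma\in(0,(b-a)/2)$. Unless stated otherwise, the positive constants $C$, $c$, $k_0$ and those implicit in $O(\cdot)$ depend only on $a,b,\beta,\gamma$. They may change from line to line. We assume $k\ge k_0$ throughout.

For $s\in[0,1]^N$ let $x(s):=\sum_im_is_i$. A \emph{coalition} is a nonempty set $Q$ of nodes, and $q:=\sum_{i\in Q}m_i$ is its weight. We write $s^{Q,\lambda}$ for the vector $s$ with all coordinates in $Q$ replaced by $\lambda$, and $s^{j,\lambda}$ if $Q=\{j\}$.

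For initial opinions $s\in\{0,1\}^N$ and $T\ge1$, let $h_T(s)$ be the probability that a given node holds opinion $1$ after round $T$. It does not depend on the node. The two unanimous states are absorbing, and each round leads to one of them with probability at least $2^{1-N}$. Hence $h_T(s)$ converges to $h_\infty(s)$, the probability of consensus on $1$.

\begin{DEF}[Influence]
For $T\in\bbN\cup\{\infty\}$, the \textnormal{influence} of the coalition $Q$ is
\[
\Inf_T(Q,s):=h_T(s^{Q,1})-h_T(s^{Q,0}).
\]
The pair $(Q,s)$ is \textnormal{contested} if $a+\gamma\le x(s^{Q,0})$ and $x(s^{Q,1})\le b-\gamma$.
\end{DEF}

The next notion follows the one used in collective coin flipping \cite{BL}.

\begin{DEF}[Byzantine influence]
Let $T<\infty$ and $q<1$. Suppose that the nodes of $Q$ answer every query with a bit of their choice, with full knowledge of the run. Let $h_T^+$ and $h_T^-$ be the largest and the smallest probability, over all such strategies, that a given node outside $Q$ holds opinion $1$ after round $T$. The \textnormal{Byzantine influence} of $Q$ is
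\[
\Inf^*_T(Q,s):=h_T^+-h_T^-.
\]
\end{DEF}

For fixed samples and thresholds, all opinions are nondecreasing functions of the answers. Thus $h_T^+$ is attained by always answering $1$, and $h_T^-$ by always answering $0$.

Let $X_1,X_2,\dots$ be independent draws from $(m_i)$, and let $v_k$ be the first time at which $k$ distinct nodes have been drawn. The weights enter our bounds through
\[
\delta_k:=\bbE\log\frac{v_k}{v_{k-1}}\qquad\text{and}\qquad J:=\min\Bigl\{j:\sum_{i>j}m_i\le\frac1{4\kappa}\Bigr\}.
\]
For a coalition of weight $q$ and a horizon $T$ we put
\begin{equation}\label{eq:epsL}
\eps:=k^{-1/2}+\delta_k,\qquad L:=\min\Bigl\{T,\ 1+\frac{\log\min\{J,1/q\}}{\log k}\Bigr\}.
\end{equation}

\subsection{Zipf's law}
The Zipf law with exponent $\alpha\ge0$ on $n$ nodes has weights $\mu_j:=j^{-\alpha}/\sum_{i\le n}i^{-\alpha}$. It is the model for stake used in \cite{GMS,MPCS,MPKCB}. To \emph{split} a node is to replace it by finitely many pieces of the same total weight. The next proposition, proved in the Appendix, bounds $\delta_k$ on average in every network, and for each large $k$ under a Zipf law.

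\begin{PROP}\label{prop:delta}
\begin{enumerate}[(i)]
\item In every network, $\sum_{k=2}^n\delta_k\le\log(n/m_n)$ for $n\le N$. In particular, $\delta_k\le k^{-1/2}$ for all but at most $\sqrt n\log(n/m_n)$ values of $k\le n$.
\item For the Zipf law on $n\ge2k$ nodes, $\delta_k\le C/k$.
\item In every network obtained from that of (ii) by splitting any of its nodes, $\delta_k\le Ck^{-1/\max\{2,\alpha\}}$.
\end{enumerate}
In (ii) and (iii), $C$ and $k_0$ depend on $\alpha$.
\end{PROP}

\section{Greedy weighted sampling}\label{sec:greedy}

In order to differentiate with respect to opinions, we allow $s\in[0,1]^N$. Given the draws, draw number $r$ casts a vote $\xi_r\in\{0,1\}$ with mean $s_{X_r}$, independently of the other votes. The pairs $(X_r,\xi_r)$ are then i.i.d., and $\bbE\xi_r=x:=x(s)$. We write
\[
S_n:=\xi_1+\dots+\xi_n,\qquad\eta:=\frac{S_{v_k}}{v_k},\qquad\pi_s(u):=\bbP(\eta>u).
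\]

\begin{LM}\label{lm:conc}
For every random integer $v\ge n$ and every $t\ge0$,
\[
\bbP(|S_v/v-x|\ge t)\le2e^{-2nt^2}\qquad\text{and}\qquad\bbE|S_v/v-x|\le2n^{-1/2}.
\]
\end{LM}
\begin{proof}
By Hoeffding's lemma \cite{Ho}, $\exp(4t(S_r-rx)-2t^2r)$ is a supermartingale. It is at least $e^{2nt^2}$ at any time $r\ge n$ with $S_r/r-x\ge t$. The maximal inequality bounds the upper tail, and the lower tail is symmetric. Integrating in $t$ gives the second claim.
\end{proof}

We have $\int\pi_s(1-\pi_s)\,du\le\bbE|\eta-x|$. The lemma therefore implies
\begin{equation}\label{eq:disagree}
\int_K\pi_s(u)(1-\pi_s(u))\,du\le2\min\bigl\{k^{-1/2},\ e^{-2k\dist(x,K)^2}\bigr\}.
\end{equation}

Next we need a normal approximation. The sample size depends on the votes and need not be concentrated. We deal with this by viewing the votes as a lattice path stopped at a boundary, a classical device in sequential sampling \cite{GiMoSa}. Let $\Phi$ be the standard normal distribution function. For $z\in\bbR$ and $t,t'\ge n_0>0$,
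\begin{equation}\label{eq:Phi}
|\Phi(z\sqrt t)-\Phi(z\sqrt{t'})|\le e^{-z^2n_0/4}\min\{1,|\log(t/t')|\}.
\end{equation}
This follows from the Gaussian tail bound and by differentiating in $\log t$.

\begin{LM}\label{lm:normal}
Let $\mathcal A$ be a nonempty family of sets of nodes, closed under taking supersets, whose members have at least $n_0\ge1$ elements. Let $v$ be the first $r$ with $\{X_1,\dots,X_r\}\in\mathcal A$, and let $Y$ be a random variable with $|Y-S_v/v|\le1/v$. Suppose that $x,u\in[\theta,1-\theta]$ with $0<\theta<1/2$, and put $z:=(x-u)/\sqrt{x(1-x)}$. Then both $\bbP(Y>u)$ and $\bbP(Y\ge u)$ equal
\[
\bbE\,\Phi(z\sqrt v)+O(n_0^{-1/2}),
\]
with a constant that depends only on $\theta$.
\end{LM}
\begin{proof}
We generate the sample from three independent i.i.d.\ sequences. The first is the sequence of votes $(\xi_r)$. The other two are decks of nodes, with the laws of $X_1$ given $\xi_1=1$ and given $\xi_1=0$. The draw $X_r$ is the next unused card of deck $\xi_r$.

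Let $\Lambda$ be the set of pairs $(y_1,y_0)$ such that the first $y_1$ cards of deck $1$ and the first $y_0$ cards of deck $0$ together form a set outside $\mathcal A$. The set $\Lambda$ is closed under decreasing either coordinate. The path $(S_r,r-S_r)$ leaves $\Lambda$ at time $v$, at a point $y$. The deterministic path $(\lfloor ur\rfloor,r-\lfloor ur\rfloor)$ leaves $\Lambda$ at an almost surely finite time $n\ge n_0$, at a point $y'$. The time $n$ depends only on the decks, so it is independent of the votes. With $D_r:=S_r-ur$ we have
\[
y=(uv+D_v,\ (1-u)v-D_v),\qquad|y_1'-un|<1,\qquad|y_0'-(1-u)n|<1.
\]
Moreover,
\begin{equation}\label{eq:antichain}
\text{neither of $y,y'$ exceeds the other strictly in both coordinates.}
\end{equation}
Otherwise the predecessor of the larger point, which lies in $\Lambda$, would dominate the smaller point, which does not.

Let $c_0:=3/\theta$. We claim that $D_n>c_0$ implies $D_v>1$. Suppose that $D_n>c_0$ and $D_v\le1$. If $v\ge n$, then $S_v\ge S_n$, which gives $v-n>c_0-1$. Therefore
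\[
y_1\ge S_n>un+1>y_1',\qquad y_0\ge(1-u)v-1>(1-u)n+1>y_0'.
\]
If $v<n$, then $v-S_v\le n-S_n$, which gives $n-v>c_0-1$. Therefore
\[
y_0\le n-S_n<(1-u)n-1<y_0',\qquad y_1\le uv+1<un-1<y_1'.
\]
Both cases contradict \eqref{eq:antichain}. Exchanging the roles of $0$ and $1$ shows that $D_n<-c_0$ implies $D_v<-1$. Hence
\[
\{D_n>c_0\}\subset\{Y>u\}\subset\{Y\ge u\}\subset\{D_n\ge-c_0\}.
\]
By the Berry--Esseen theorem, applied conditionally on the decks, both outer events have probability $\bbE\,\Phi(z\sqrt n)+O(n_0^{-1/2})$.

It remains to replace $n$ by $v$. By \eqref{eq:antichain}, $y\le y'$ holds in some coordinate and $y\ge y'$ holds in some coordinate. This gives $|n-v|\le(|D_v|+1)/\theta$. We now use \eqref{eq:Phi}, the inequality $\min\{1,|\log t|\}\le2|t-1|$, and Lemma \ref{lm:conc}:
\[
\bbE|\Phi(z\sqrt n)-\Phi(z\sqrt v)|\le\frac2\theta\,e^{-z^2n_0/4}\Bigl(|x-u|+\frac2{\sqrt{n_0}}+\frac1{n_0}\Bigr).
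\]
Since $|x-u|\le|z|$, the right-hand side is $O(n_0^{-1/2})$.
\end{proof}

Given the draws, the probability of $\{\eta>u\}$ is a polynomial in $s$. By Russo's formula \cite{Ru}, its derivative in $s_j$ is the expected number of draws of $j$ that are pivotal for this event. That number is at most $v_k$, which is integrable. Hence $\pi_s(u)$ is continuously differentiable in $s$, and
\begin{equation}\label{eq:deriv}
\frac{\partial\pi_s(u)}{\partial s_j}=\bbE\sum_{r\le v_k}\one\{X_r=j\}\,\one\{S_{v_k}-\xi_r\le uv_k<S_{v_k}-\xi_r+1\}.
\end{equation}

\begin{DEF}[Pivotal measure]
The \textnormal{pivotal measure} of node $j$ is
\[
\nu_{j,s}(du):=\frac1{m_j}\,\frac{\partial\pi_s(u)}{\partial s_j}\,du.
\]
\end{DEF}

Its total mass is $V_k(j)/m_j$. Thus the voting power records how often a node is pivotal, while $\nu_{j,s}$ also records at which thresholds.

\begin{PROP}\label{prop:pivotal}
The following statements hold for every node $j$ and every $s\in[0,1]^N$.
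\begin{enumerate}[(i)]
\item If $\dist(x(s),K)\ge t>0$, then $\nu_{j,s}(K)\le Ce^{-ck}$, where $C$ and $c$ depend only on $t$.
\item We have $\nu_{j,s}(\bbR)\le1+\delta_k$.
\item For every interval $I\subset K$ and every $u\in K$,
\[
|\nu_{j,s}(I)-\bbP(\eta\in I)|\le C\eps\qquad\text{and}\qquad\bbP(\eta=u)\le Ck^{-1/2}.
\]
\end{enumerate}
\end{PROP}
\begin{proof}
Let $\zeta$ be an independent uniform variable on $[0,1]$. Integrating \eqref{eq:deriv} over a Borel set $I$ gives
\begin{equation}\label{eq:nu}
m_j\nu_{j,s}(I)=\bbE\Bigl[\frac1{v_k}\sum_{r\le v_k}\one\{X_r=j\}\,\one\Bigl\{\frac{S_{v_k}-\xi_r+\zeta}{v_k}\in I\Bigr\}\Bigr].
\end{equation}
Decompose this according to the value $n$ of $v_k$, and then drop the indicator of $\{v_k=n\}$. We obtain
\[
\nu_{j,s}(K)\le\sum_{n\ge k}\bbP\bigl((S_{n-1}+\zeta)/n\in K\bigr),
\]
and (i) follows from Lemma \ref{lm:conc}.

The term $r=v_k$ in \eqref{eq:nu} is at most
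\[
\sum_n\frac1n\,\bbP(v_{k-1}<n\le v_k,\ X_n=j)=m_j\,\bbE\sum_{n=v_{k-1}+1}^{v_k}\frac1n\le m_j\delta_k.
\]
For the other terms we use that the event $\{v_k=n\}$ is invariant under permutations of the first $n-1$ draws. This symmetry also underlies Pathak's unbiased estimator \cite{Pa}. It allows us to replace each $r<v_k$ by $r=1$.

Given $X_1=j$, sampling continues until $k-1$ distinct nodes other than $j$ have appeared. Let $v'$ be the time this takes for the sequence $X_1,X_2,\dots$ itself, and let $Y:=(S_{v'}+\zeta)/(v'+1)$. The terms $r<v_k$ then contribute
\[
m_j\,\bbE\Bigl[\frac{v'}{v'+1}\,\one\{Y\in I\}\Bigr].
\]
This proves (ii), and it shows that $|\nu_{j,s}(I)-\bbP(Y\in I)|\le k^{-1}+\delta_k$.

For (iii), choose $\theta>0$ with $K\subset[2\theta,1-2\theta]$. If $x\notin[\theta,1-\theta]$, then $\nu_{j,s}(K)$ and $\bbP(\eta\in K)$ are exponentially small. Otherwise Lemma \ref{lm:normal} applies, with $n_0=k-1$, to the pairs $(v_k,\eta)$ and $(v',Y)$. It bounds the atoms of $\eta$ directly. Since $v_{k-1}\le v'\le v_k$, inequality \eqref{eq:Phi} gives
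\[
\bbE|\Phi(z\sqrt{v_k})-\Phi(z\sqrt{v'})|\le\delta_k.
\]
Using this at both endpoints of $I$, we get $|\bbP(Y\in I)-\bbP(\eta\in I)|\le C\eps$.
\end{proof}

\section{Fairness of the outcome}\label{sec:fair}

\subsection{One round}
Given the current opinions $s$ and the threshold $u$, the new opinions are i.i.d.\ with mean $\pi_s(u)$. For $F\colon\{0,1\}^N\to\bbR$ let $\bar F(p):=\bbE_pF(\omega)$, where $\omega$ has i.i.d.\ Bernoulli$(p)$ coordinates. A round whose threshold is uniform on $K$ acts by
\[
P_KF(s):=\frac1{|K|}\int_K\bar F(\pi_s(u))\,du.
\]
We write $P:=P_\Theta$ and $F_n:=P^nx$, so that $h_T=P_{\Theta_1}F_{T-1}$. For a continuous function $w$ on $[0,1]$ put
\[
M^K_{j,s}w:=\int_Kw(\pi_s(u))\,\nu_{j,s}(du).
\]
The chain rule gives, for every coalition $Q$,
\begin{equation}\label{eq:increment}
P_KF(s^{Q,1})-P_KF(s^{Q,0})=\frac1{|K|}\sum_{j\in Q}m_j\int_0^1M^K_{j,s^{Q,\lambda}}\bar F'\,d\lambda.
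\end{equation}
For $w\in C^1[0,1]$ let $\|w\|_*:=|w(0)|+\int_0^1|w'|$, and note that $\|w\|_\infty\le\|w\|_*$.

\begin{LM}\label{lm:round}
For every node $j$, every $s\in[0,1]^N$ and every $w\in C^1[0,1]$,
\begin{equation}\label{eq:roundA}
\Bigl|M^K_{j,s}w-\one_K(x(s))\int_0^1w\Bigr|\le C\|w\|_*\bigl(\eps+e_K(x(s))\bigr).
\end{equation}
If $w\ge0$, then also
\begin{equation}\label{eq:roundB}
M^K_{j,s}w\le\int_0^1w+C\eps\|w\|_*.
\end{equation}
\end{LM}
\begin{proof}
Write $\pi=\pi_s$. By Lemma \ref{lm:conc}, both claims follow from
\begin{equation}\label{eq:roundC}
\Bigl|M^K_{j,s}w-\int_{\pi(K_+)}^{\pi(K_-)}w\Bigr|\le C\eps\|w\|_*.
\end{equation}
We have $w(t)=w(0)+\int_0^1w'(p)\one\{t>p\}\,dp$, and $I_p:=\{u\in K:\pi(u)>p\}$ is an interval. By Proposition \ref{prop:pivotal}(iii), it therefore suffices to show, for every $p\in\bbR$, that
\[
\bbP(\eta\in I_p)=\bigl(\pi(K_-)-\max\{p,\pi(K_+)\}\bigr)^++O(k^{-1/2}).
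\]
If $p\ge\pi(K_-)$, then $I_p$ is empty. If $p<\pi(K_+)$, then $I_p=K$. In the remaining case $I_p=[K_-,u_p)$, where $u_p\in K$ and $\pi(u_p)\le p\le\pi(u_p)+\bbP(\eta=u_p)$. In all cases the error is bounded by the sum of two atoms of $\eta$ in $K$, and each atom is $O(k^{-1/2})$.
\end{proof}

The next lemma gives the speed of consensus. It requires nothing of the weights.

\begin{LM}\label{lm:speed}
Let $W:=x(1-x)$. Then $PW\le Ck^{-1/2}W\le k^{-1/4}W$, and
\[
|F_{n+1}-F_n|\le CP^nW\le Ck^{-n/4}W\qquad\text{for all }n\ge0.
\]
\end{LM}
\begin{proof}
It suffices to prove $PW\le Ck^{-1/2}W$ and $|Px-x|\le CW$. If $\beta/2\le x\le1-\beta/2$, then $W\ge\beta/4$. In this case the second bound is trivial, and the first follows from $\bar W(p)\le p(1-p)$ and \eqref{eq:disagree}.

If $x<\beta/2$, apply \eqref{eq:increment} to $F=x$ and to the set $Q$ of nodes with opinion $1$. Proposition \ref{prop:pivotal}(i) gives $Px\le Ce^{-ck}x$. Both bounds follow, because $PW\le Px$ and $x\le2W$. The case $x>1-\beta/2$ is symmetric.
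\end{proof}

\subsection{Many rounds}
In view of \eqref{eq:increment}, we have to control $f_n:=\bar F_n'$. Russo's formula reads
\begin{equation}\label{eq:russo}
\bar F'(p)=\sum_j\bbE_p\bigl[F(\omega^{j,1})-F(\omega^{j,0})\bigr].
\end{equation}
Together with \eqref{eq:increment}, it shows that $f_n=\cT^n1$ for the positive linear operator
\[
\cT w(p):=\kappa\sum_jm_j\int_0^1\bbE_p\bigl[M^\Theta_{j,\omega^{j,\lambda}}w\bigr]\,d\lambda.
\]
We have no useful bound on $\|f_n\|_*$, so we cannot apply Lemma \ref{lm:round} to $f_n$ itself. We apply it to three fixed functions instead, and then use positivity.

For a bounded measurable function $\phi$ on $[0,1]$, define the polynomial
\[
\langle\phi\rangle(p):=\sum_jm_j\int_0^1\bbE_p\,\phi\bigl(x(\omega^{j,\lambda})\bigr)\,d\lambda.
\]
Formula \eqref{eq:russo} for $F(s)=\int_0^{x(s)}\phi$ gives $\int_0^1\langle\phi\rangle=\int_0^1\phi$. If $\phi$ is nondecreasing with values in $[0,2]$, then so is $\langle\phi\rangle$. Both $\one_\Theta$ and $e_\Theta$ are differences of two such functions. Hence the nonnegative functions
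\[
w_0:=\kappa\langle\one_\Theta\rangle\qquad\text{and}\qquad\psi:=\langle e_\Theta\rangle
\]
satisfy, in every network,
\begin{equation}\label{eq:w0}
\|w_0\|_*+\|\psi\|_*\le C,\qquad\int_0^1w_0=1,\qquad\int_0^1\psi\le Ck^{-1/2}.
\end{equation}

\begin{PROP}\label{prop:many}
Let $q\in(0,1]$ and $T\in\bbN$, and assume $\eps L\le1$. For every $1\le n<T$ there is $n'\in\{1,\dots,n\}$ such that
\[
|F_n-F_{n'}|\le Cqk^{-1/2}\,PW
\]
and
\[
|f_r-w_0|\le C(\eps L+\psi)\qquad\text{for all }1\le r\le n'.
\]
\end{PROP}
\begin{proof}
Note that $\delta_k\le\eps\le1$. Applying \eqref{eq:roundA} to $1$ and $w_0$, and \eqref{eq:roundB} to $1$ and $\psi$, we obtain
\begin{equation}\label{eq:cone}
|\cT1-w_0|+|\cT w_0-w_0|\le C(\eps+\psi),\qquad\cT(\eps+\psi)\le C\eps.
\end{equation}
The error $\psi$ comes from the endpoints of $\Theta$. It need not be small pointwise, but one more round makes it small.

Since $f_2-w_0=\cT(f_1-w_0)+(\cT w_0-w_0)$, both $f_1$ and $f_2$ are within $C(\eps+\psi)$ of $w_0$. Thus $|f_2-f_1|\le C(\eps+\psi)$, and \eqref{eq:cone} gives $|f_3-f_2|\le C_0\eps$ for a constant $C_0$. Applying $\cT^r$ yields
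\[
|f_{r+3}-f_{r+2}|\le C_0\eps f_r\qquad(r\ge0).
\]
By induction, $\|f_r\|_\infty\le C(1+C_0\eps)^r$. Put $\Delta_r:=\|f_{r+1}-f_r\|_\infty$. Since $4L\le4/\eps$, we conclude that
\begin{equation}\label{eq:short}
\Delta_r\le C\eps\quad(2\le r\le4L),\qquad|f_r-w_0|\le C(\eps L+\psi)\quad(1\le r\le4L).
\end{equation}

Let $B:=\min\{J,1/q\}$ and $n_*:=\lceil4\log B/\log k\rceil+3$. Then
\[
\min\{T,n_*\}\le4L\qquad\text{and}\qquad Bk^{-(n_*-1)/4}\le k^{-1/2}.
\]
If $n\le n_*$, take $n'=n$ and use \eqref{eq:short}. Suppose now that $n>n_*$, so that $n_*\le4L$.

If $B=1/q$, take $n'=n_*$. The second claim is \eqref{eq:short}, and Lemma \ref{lm:speed} gives
\[
|F_n-F_{n_*}|\le C\sum_{r\ge n_*}k^{-(r-1)/4}PW\le Cqk^{-1/2}\,PW.
\]

If $B=J$, take $n'=n$. Apply \eqref{eq:russo} to $G_r:=F_{r+1}-F_r$. By Lemma \ref{lm:speed}, each node $j\le J$ contributes at most $Ck^{-r/4}$ in absolute value. For $j>J$ we use $G_r=PG_{r-1}$, formula \eqref{eq:increment} and Proposition \ref{prop:pivotal}(ii). They bound the contribution of $j$ by $2\kappa m_j\Delta_{r-1}$. By the definition of $J$,
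\[
\Delta_r\le CJk^{-r/4}+\tfrac12\Delta_{r-1}.
\]
Summing gives $\sum_{r\ge n_*}\Delta_r\le2\Delta_{n_*}+CJk^{-n_*/4}\le C\eps$. Hence the second bound in \eqref{eq:short} extends to all $r\ge n_*$.
\end{proof}

\subsection{The main theorem}
Recall the definition of $\eps$ and $L$ in \eqref{eq:epsL}.

\begin{TM}\label{thm:main}
There are constants $k_0,C,c>0$, depending only on $a,b,\beta,\gamma$, with the following property. Consider a network with $N\ge k\ge k_0$, initial opinions $s$, a coalition $Q$ of weight $q$, and $T\in\bbN\cup\{\infty\}$. Assume $\eps L\le1$, and put $x_0:=x(s^{Q,0})$.
\begin{enumerate}[(i)]
\item We have $\Inf_T(Q,s)\le\frac q{b-a}(1+C\eps L)$ and
\[
\Bigl|\Inf_T(Q,s)-\frac{\bigl|[x_0,x_0+q]\cap[a,b]\bigr|}{b-a}\Bigr|\le Cq\eps L+C\int_{x_0}^{x_0+q}e_{\Theta_1}(y)\,dy.
\]
In particular, if $(Q,s)$ is contested, then
\[
\Inf_T(Q,s)=\frac q{b-a}\bigl(1+O(\eps L)\bigr).
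\]
\item If $T<\infty$ and $q\le\beta-\gamma$, then
\[
0\le\Inf^*_T(Q,s)-\Inf_T(Q,s)\le Cq\bigl(k^{-1/2}+Te^{-ck}\bigr).
\]
\end{enumerate}
\end{TM}
\begin{proof}
(i) We may assume $T<\infty$, since $h_T\to h_\infty$. Let $T\ge2$, and take $n'$ from Proposition \ref{prop:many} with $n=T-1$. By \eqref{eq:increment},
\[
\Inf_T(Q,s)=\frac1{b-a}\sum_{j\in Q}m_j\int_0^1M^{\Theta_1}_{j,s^{Q,\lambda}}f_{n'}\,d\lambda+O(qk^{-1/2}).
\]
Each functional $M$ in this formula is positive. By \eqref{eq:roundB} and \eqref{eq:w0}, it satisfies $M1\le C$ and $M\psi\le C\eps$. Hence $Mf_{n'}=Mw_0+O(\eps L)$. Now apply \eqref{eq:roundB} and \eqref{eq:roundA} to $w_0$, and use $x(s^{Q,\lambda})=x_0+\lambda q$. This gives both inequalities. For $T=1$ the argument is the same, with $f_0=1$ in place of $w_0$. In the contested case, $e_{\Theta_1}\le e^{-2k\gamma^2}\le C\eps$ on the interval of integration.

(ii) The lower bound follows from monotonicity. We estimate $h_T^+-h_T(s^{Q,1})$. The difference $h_T(s^{Q,0})-h_T^-$ is treated in the same way.

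Let all nodes, including those of $Q$, compute their opinions according to the protocol, but let $Q$ answer $1$ to every query. Denote by $\omega_t$ the opinions after round $t$. Then
\[
h_T^+=\bbE F_0(\omega_T),\qquad h_T(s^{Q,1})=\bbE F_{T-1}(\omega_1),
\]
and $\bbE[F_{n-1}(\omega_{t+1})\mid\omega_t]=F_n(\omega_t^{Q,1})$ for $n,t\ge1$. Telescoping gives
\begin{equation}\label{eq:telescope}
h_T^+-h_T(s^{Q,1})=\sum_{t=1}^{T-1}\bbE\bigl[F_{T-t}(\omega_t^{Q,1})-F_{T-t}(\omega_t)\bigr].
\end{equation}

Let $z(\omega)$ be the proportion of the weight outside $Q$ that holds opinion $1$. Call $\omega$ \emph{settled} if $z(\omega)\le\gamma/2$ or $z(\omega)\ge1-\gamma/2$. If $\omega$ is settled and $s'\in[0,1]^N$ agrees with $\omega$ outside $Q$, then $\dist(x(s'),\Theta)\ge\gamma/2$, because $q\le\beta-\gamma$. We claim that, for $1\le n<T$,
\begin{equation}\label{eq:settled}
F_n(\omega^{Q,1})-F_n(\omega)\le Cq\bigl(\one\{\omega\text{ is not settled}\}+e^{-ck}\bigr).
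\end{equation}
To see this, write $F_n=PF_{n'-1}+(F_n-F_{n'})$ with $n'$ from Proposition \ref{prop:many}. We have $\|f_{n'-1}\|_\infty\le C$, so \eqref{eq:increment} and Proposition \ref{prop:pivotal}(i), (ii) give the bound for the first summand. The second summand is at most $Cq\,PW$ in absolute value. By \eqref{eq:disagree}, $PW\le Ce^{-ck}$ at both $\omega$ and $\omega^{Q,1}$ when $\omega$ is settled. This proves \eqref{eq:settled}.

Let $p_t$ be the probability that $\omega_t$ is not settled. Jensen's inequality gives $\bbE_p[z(1-z)]\le p(1-p)$. By \eqref{eq:disagree} and Markov's inequality,
\[
p_1\le Ck^{-1/2},\qquad p_{t+1}\le Ck^{-1/2}p_t+Ce^{-ck}.
\]
Hence $\sum_{t<T}p_t\le C(k^{-1/2}+Te^{-ck})$. Inserting \eqref{eq:settled} into \eqref{eq:telescope} completes the proof.
\end{proof}

\begin{REM}
The theorem also holds for $k$ draws with replacement, with $\eps=k^{-1/2}$. In that case $\nu_{j,s}$ is the law of $(S_{k-1}+\zeta)/k$. Proposition \ref{prop:pivotal}, with $\delta_k=0$, then follows from Lemma \ref{lm:conc} and the Berry--Esseen theorem. The rest of the proof is unchanged.
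\end{REM}

The value $q/(b-a)$ does not depend on how the weight $q$ is divided among identities. We therefore obtain the robustness to splitting sought in \cite{GMS}, now for the outcome and with a relative error.

\begin{COR}\label{cor:zipf}
Let $n\ge2k$ participants have Zipf weights with exponent $\alpha$, and let all constants also depend on $\alpha$. Put $\rho:=k^{-1/\max\{2,\alpha\}}$. Consider any of the following situations.
\begin{enumerate}[(a)]
\item We have $\alpha>1$, nobody splits, $Q$ is any coalition, and $E:=k^{-1/2}$.
\item We have $\alpha>1$, one participant splits arbitrarily, $Q$ is the set of its pieces, and $E:=\rho$.
\item All participants split arbitrarily, $Q$ is the set of pieces of one participant, and $E:=\rho\log n/\log k$ is at most $c$.
\end{enumerate}
If $k\ge k_0$ and $(Q,s)$ is contested, then
\[
\Inf_T(Q,s)=\frac q{b-a}\bigl(1+O(E)\bigr)\qquad\text{for all }T\in\bbN\cup\{\infty\}.
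\]
Statement (ii) of Theorem \ref{thm:main} holds as well.
\end{COR}
\begin{proof}
Proposition \ref{prop:delta} gives $\eps\le Ck^{-1/2}$ in (a), and $\eps\le C\rho$ in (b) and (c). If $\alpha>1$, a bounded number of participants hold all but $1/(8\kappa)$ of the weight. Thus $J\le C$ in (a). In (b), either $q\ge1/(8\kappa)$ or $J\le C$. In both cases $L\le C$. In (c) we have $q\ge n^{-\alpha-1}$, so $L\le(\alpha+2)\log n/\log k$.
\end{proof}

For example, if $\alpha\le2$ and $k\ge(\log n)^2$, then $E\le1/\log k$ in (c), however many identities are created.

\subsection{A variant that is fair for all weights}
We now remove the assumption $\eps L\le1$ by changing the update rule. In the \emph{smoothed protocol}, a node replaces $\eta$ by
\[
\widehat\eta:=\frac{S_{v_k-1}}{v_k-1}+k^{-1/4}\zeta',
\]
where $\zeta'$ is uniform on $[-1,1]$ and is drawn afresh by each node in each round. Discarding the last draw is Pathak's correction \cite{Pa}. The role of the noise is to turn the comparison on intervals in Proposition \ref{prop:pivotal} into one in total variation.

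\begin{TM}\label{thm:smooth}
Consider the smoothed protocol in any network with $N\ge k\ge k_0$. For every contested pair $(Q,s)$ and every $T\in\bbN\cup\{\infty\}$,
\[
\Inf_T(Q,s)=\frac q{b-a}\bigl(1+O(k^{-1/4})\bigr).
\]
If in addition $T<\infty$ and $q\le\beta-\gamma$, then
\[
\Inf^*_T(Q,s)=\frac q{b-a}\bigl(1+O(k^{-1/4}+Te^{-ck})\bigr).
\]
\end{TM}
\begin{proof}
We keep the earlier notation, with $\widehat\eta$ in place of $\eta$. For $k\ge k_0$ the unanimous states are still absorbing. Formulas \eqref{eq:increment} and \eqref{eq:telescope} and the identity $f_n=\cT^n1$ remain valid.

The analogue of \eqref{eq:nu} has no term $r=v_k$, and its prefactor is $1/(v_k-1)$. The symmetry used in Proposition \ref{prop:pivotal} therefore shows that $\nu_{j,s}$ is exactly the law of
\[
\frac{S_{v'-1}+\zeta}{v'}+k^{-1/4}\zeta'.
\]
The densities of $y+k^{-1/4}\zeta'$ and $x+k^{-1/4}\zeta'$ are at $L^1$-distance at most $k^{1/4}|y-x|$. By Lemma \ref{lm:conc}, both $\nu_{j,s}$ and the law of $\widehat\eta$ are thus within $Ck^{-1/4}$ of the law of $x+k^{-1/4}\zeta'$ in total variation. The density of $\widehat\eta$ is $-\pi_s'$, so a change of variables gives
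\begin{equation}\label{eq:smooth}
\Bigl|M^K_{j,s}w-\int_{\pi_s(K_+)}^{\pi_s(K_-)}w\Bigr|\le Ck^{-1/4}\|w\|_\infty.
\end{equation}

Now $f_n\ge0$ and $\int_0^1f_n=\bar F_n(1)-\bar F_n(0)=1$. Hence
\[
\|f_{n+1}\|_\infty\le\kappa\bigl(1+Ck^{-1/4}\|f_n\|_\infty\bigr),
\]
and $\|f_n\|_\infty\le2\kappa$ for all $n$ by induction. If $x(s)\in[a+\gamma,b-\gamma]$, then $1-\pi_s(a)$ and $\pi_s(b)$ are exponentially small. In that case \eqref{eq:smooth} gives $M^{\Theta_1}_{j,s}f_n=1+O(k^{-1/4})$. The first claim now follows from \eqref{eq:increment}.

For the second claim we repeat the proof of Theorem \ref{thm:main}(ii) with $n'=n$. It uses the bound on $f_n$ and two further facts, both of which follow from Lemma \ref{lm:conc}. First, $\int_K\pi_s(1-\pi_s)\le\bbE|\widehat\eta-x|\le Ck^{-1/4}$. Second, $\nu_{j,s}(\Theta)$ and $\int_\Theta\pi_s(1-\pi_s)$ are at most $Ce^{-ck}$ when $\dist(x(s),\Theta)\ge\gamma/2$. We obtain the same estimate with $k^{-1/4}$ in place of $k^{-1/2}$.
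\end{proof}

\section{Counterexamples and questions}\label{sec:limits}

We return to the unmodified protocol. We show that the first threshold has to be random, that the weights cannot be arbitrary, and that the rate in Theorem \ref{thm:main}(ii) is attained.

\begin{REM}\label{rem:fixed}
Suppose that the first threshold is a constant $\tau$, and that $x(s^{Q,0})=\tau-q/2$. Lemma \ref{lm:speed} gives $|F_n-x|\le CW$, so $\bar F_n(p)\le Cp$ and $1-\bar F_n(p)\le C(1-p)$. By Lemma \ref{lm:conc}, the influence of $Q$ is at least $1-Ce^{-kq^2/2}$. A coalition of weight $k^{-1/3}$ can thus decide the outcome with probability close to one. This also happens under sampling with replacement, where the voting power is exactly proportional to the weight.
\end{REM}

\begin{PROP}\label{prop:counter}
Let $k\ge k_0$.
\begin{enumerate}[(i)]
\item The ratio $\Inf_\infty(\{j\},s)/m_j$ is unbounded over networks with $k$ nodes and contested pairs $(\{j\},s)$.
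\item In the network of $k^2$ equal weights, every contested pair $(\{j\},s)$ and every $2\le T<\infty$ satisfy
\[
\Inf_T^*(\{j\},s)-\Inf_T(\{j\},s)\ge c\,m_jk^{-1/2}.
\]
\end{enumerate}
\end{PROP}
\begin{proof}
(i) Let $y:=(a+b)/2$. Take one node of weight $y$, then $k-3$ nodes of weight $k^{-2}$, a node $j$ of weight $\mu\le k^{-2}$, and one node carrying the remaining weight. Only the first node has opinion $1$. The pair $(\{j\},s)$ is contested for small $\mu$.

Let $\ell$ be the distribution function of $U_2$. We have $F_1=\bbE\,\ell(\eta)$, so Lemmas \ref{lm:conc} and \ref{lm:speed} give $F_\infty:=\lim F_n=\ell(x)+O(k^{-1/2})$. Since $\ell(y)+\ell(1-y)=1$, the two heavy nodes together contribute $1+O(k^{-1/2})$ to \eqref{eq:russo} for $F=F_\infty$. The other contributions are nonnegative. Hence $\bar F_\infty'\ge1/2$, and
\[
\Inf_\infty(\{j\},s)\ge\frac1{2(b-a)}\int_a^b\bigl(\pi_{s^{j,1}}(u)-\pi_{s^{j,0}}(u)\bigr)\,du\ge\frac\mu{2(b-a)}\sum_n\frac{\bbP(A_n)}n.
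\]
Here $A_n$ is the event that the first $n-1$ draws contain exactly the nodes other than $j$, and that $an\le S_{n-1}\le bn-1$. As $\mu\to0$, the probability $\bbP(A_n)$ converges to its value in the network with $\mu=0$. These limits tend to $1$ as $n\to\infty$, by the law of large numbers. Fatou's lemma shows that the sum tends to infinity.

(ii) By monotonicity it suffices to bound the term $t=1$ of \eqref{eq:telescope} from below. Here $\eps\le Ck^{-1/2}$ and $L\le3$. Theorem \ref{thm:main}(i), applied with $[a,b]=\Theta$, gives
\[
F_{T-1}(\omega^{j,1})-F_{T-1}(\omega^{j,0})\ge\frac{m_j}2\qquad\text{whenever }\Bigl|x(\omega)-\frac12\Bigr|\le\frac1{4\kappa}.
\]
Since $\bbE v_k\le2k$, Lemma \ref{lm:normal} shows that $|\pi_{s^{j,1}}(u)-1/2|\le1/(8\kappa)$ for $|u-x(s^{j,1})|\le ck^{-1/2}$. The first threshold falls in this range with probability at least $ck^{-1/2}$. Given such a threshold, Chebyshev's inequality shows that, with probability at least $1/4$, node $j$ adopts opinion $0$ and $|x(\omega_1)-1/2|\le1/(4\kappa)$.
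\end{proof}

We do not know whether the factor $L$ is needed. For equal weights and $N\to\infty$, the probability of consensus on $1$ formally solves
\[
h(x)=\kappa\int_\Theta h\bigl(\bbP(\mathrm{Bin}(k,x)>ku)\bigr)\,du
\]
when $[a,b]=\Theta$. The question is then one of regularity of $h$.

\begin{QUE}
Does Theorem \ref{thm:main} hold with $L=1$? In particular, is the limiting function $h$ Lipschitz for all large $k$?
\end{QUE}

Our constants are not optimized, and they give no numerical guarantee for values such as $k=20$.

\begin{QUE}
How large is the relative error for the sample sizes used in practice, and how is it affected by the local termination rule of \cite{PB}?
\end{QUE}

\section{Appendix}

\subsection{Auxiliary results for Section \ref{sec:prelim}}
Write $R_j:=\sum_{i>j}m_i$. Once $j$ distinct nodes have been drawn, the waiting time for a new one is geometric with success probability at least $R_j$.

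\begin{LM}\label{lm:tail}
For $1\le r\le k-2$,
\[
\delta_k\le\min\Bigl\{\frac1{(k-1)R_{k-1}},\ \frac1r+\frac{2m_{k-r-1}}{R_{k-1}}\Bigr\}.
\]
\end{LM}
\begin{proof}
The inequality $\log t\le t-1$ gives $\delta_k\le\bbE[1/v_{k-1}]/R_{k-1}$. The first bound follows from $v_{k-1}\ge k-1$.

At least $r+1$ of the first $v_{k-1}$ draws have an index greater than $k-r-2$. Hence $v_{k-1}\ge Z$, where $Z$ is the waiting time for $r+1$ successes in trials with success probability $R_{k-r-2}$. The negative binomial law satisfies $\bbE[r/(Z-1)]=R_{k-r-2}$. Therefore $\delta_k\le R_{k-r-2}/(rR_{k-1})$. Finally, $R_{k-r-2}\le R_{k-1}+(r+1)m_{k-r-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:delta}]
(i) The sum telescopes to $\bbE\log v_n$, and $\bbE v_n\le\sum_{j=0}^{n-1}1/R_j\le n/m_n$. Jensen's inequality gives the claim.

(ii) Take $r=\lfloor k/2\rfloor$ in Lemma \ref{lm:tail} and use $R_{k-1}\ge k\mu_{2k}\ge ck\mu_{k-r-1}$.

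(iii) Let $m_i$ and $R_j$ refer to the network after splitting. Its $k-1$ heaviest nodes come from at most $k-1$ original nodes, so
\begin{equation}\label{eq:R}
R_{k-1}\ge\sum_{j=k}^n\mu_j\ge ck\mu_k.
\end{equation}
If $\alpha\le1$, the sum in \eqref{eq:R} is at least $c/\log k$. The first bound of Lemma \ref{lm:tail} then suffices.

Let $\alpha>1$. Put $r:=\lfloor k^{1/\max\{2,\alpha\}}\rfloor$ and $\theta:=m_{k-r-1}$, so that $\theta\le2/k$. By the second bound of Lemma \ref{lm:tail}, it suffices to show that $R_{k-1}\ge cr\theta$. If $\theta\le\mu_k$, this follows from \eqref{eq:R}.

Otherwise let $j\le k$ be the first index with $\mu_j<\theta$. From $cj^{-\alpha}\le\mu_j<2/k$ we get $j\ge ck^{1/\alpha}\ge cr$, and $j\ge2$ for large $k$. All pieces of the original nodes $j,j+1,\dots$ are lighter than $\theta$, so at most $r$ of these pieces are among the $k-1$ heaviest nodes. Hence at least $r$ of the original nodes $j,\dots,j+2r-1$ contribute their whole weight to $R_{k-1}$. Since $j+2r\le2k\le n$, we conclude that
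\[
R_{k-1}\ge r\mu_{j+2r}\ge cr\mu_{j-1}\ge cr\theta.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{Proc.\ 26th IEEE Symposium on Foundations of Computer Science}, 408--416, 1985.

\bibitem{GiMoSa} M.~A. Girshick, F.~Mosteller, and L.~J. Savage. Unbiased estimates for certain binomial sampling problems with applications. \emph{Ann.\ Math.\ Statist.}, 17:13--23, 1946.

\bibitem{GMS} A.~Gutierrez, S.~M\"uller, and S.~\v Sebek. On asymptotic fairness in voting with greedy sampling. arXiv:2101.11269, 2021.

\bibitem{HP} Y.~Hassin and D.~Peleg. Distributed probabilistic polling and applications to proportionate agreement. \emph{Inform.\ and Comput.}, 171:248--268, 2001.

\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30, 1963.

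\bibitem{LY} A.~Lasota and J.~A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans.\ Amer.\ Math.\ Soc.}, 186:481--488, 1973.

\bibitem{MPCS} S.~M\"uller, A.~Penzkofer, D.~Camargo, and O.~Saa. On fairness in voting consensus protocols. arXiv:2012.08313, 2020.

\bibitem{MPKCB} S.~M\"uller, A.~Penzkofer, B.~Ku\'smierz, D.~Camargo, and W.~J. Buchanan. Fast probabilistic consensus with weighted votes. arXiv:2006.00928, 2020.

\bibitem{Pa} P.~K. Pathak. Unbiased estimation in fixed cost sequential sampling schemes. \emph{Ann.\ Statist.}, 4:1012--1017, 1976.

\bibitem{PB} S.~Popov and W.~J. Buchanan. FPC-BI: Fast probabilistic consensus within Byzantine infrastructures. \emph{J.\ Parallel Distrib.\ Comput.}, 147:77--86, 2021.

\bibitem{Ru} L.~Russo. On the critical percolation probabilities. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 56:229--237, 1981.

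\bibitem{SS} A.~Sah and M.~Sawhney. Majority dynamics: the power of one. arXiv:2105.13301, 2021.

\end{thebibliography}

\end{document}
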